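# Sequential Selection of Multiple Sensors and Access Decision with $O(\sqrt{NT})$ Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**—In each of $T$ slots, a cognitive radio controller selects $M$ of $N$ sensors and uses their Gaussian measurements, whose means are unknown, to decide whether a channel is busy. Lee and Ekici proved regret $O(T^{2/3+\epsilon})$ for $M=1$, assuming that the channel states are i.i.d. with known busy probability $\theta$ and are revealed after each slot. Under these assumptions, we give a policy with regret at most $370\sqrt{\theta NT}$ for every $M$ and all means. This is minimax optimal up to a constant when $M\le N/2$, $\theta T\ge N$ and $\theta$ is bounded away from one. When the $M$ strongest sensors are strictly separated from the rest, the same policy has logarithmic regret. Outside a null set of means, no consistent policy has a smaller coefficient. Variants of the policy keep the rate $O(\sqrt{NT})$ for any state sequence fixed in advance, against the best fixed sensors and test, and for i.i.d. states that are never revealed, given $\theta$ and a bound on the means.

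**Index Terms**—Cognitive radio, sensor selection, channel access decision, multi-armed bandits, minimax regret

## I. INTRODUCTION

Secondary users (SUs) may share a radar band only if they detect the primary user (PU) reliably. Sensing costs energy and signalling, so only a few SUs can sense in a slot. Because of shadowing, the controller does not know which SUs hear the PU well. It must learn both whom to ask and how to interpret the answers.

Lee and Ekici [1] modelled this as a multi-armed bandit problem with one sensor per slot. Their main result [1, Theorem 3] bounds the regret in the number of correct decisions by $O(T^{2/3+\epsilon})$, with terms that diverge as the two best SUs approach each other. They note that treating sets of $M$ SUs as arms produces exponentially many arms, and they leave unknown Markov PU activity for future work.

With several sensors, the controller also has to learn $M$ fusion weights, and errors in the weights of weak sensors accumulate. We therefore select SUs by upper confidence bounds on their strength but weight them by lower confidence bounds. This removes all dependence on $M$ from the worst-case bound. We make three contributions.

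- In the model of [1], for every $M$, one policy that does not know $T$ has regret at most $\min\{2\theta T,370\sqrt{\theta NT}\}$ (Theorem 2). The bound needs no gap or boundedness assumption and has no logarithmic factor. For $M\le N/2$, a lower bound matches it within a factor $O(1/(1-\theta))$ (Theorem 5).
- The rate $O(\sqrt{NT})$ survives the removal of either assumption on the PU. Theorem 3 allows any state sequence fixed in advance, which covers unknown Markov activity of fixed order. Theorem 4 needs no state feedback, provided that a bound on the means is known.
- When the $M$ strongest SUs are strictly separated from the rest, the policy of Theorem 2 has regret at most $(C^*(\mu)+o(1))\log T$, with $C^*$ explicit. Among consistent policies, this coefficient is optimal for almost every $\mu$ (Theorem 6).

### A. Related Work

*1) Sensor selection and channel access decision:* We know of no later improvement of [1] in its model. Odeh, Huang and El Gamal [2] study a more general problem of feature acquisition and classification under a budget. Their bound has order $\sqrt T$ and is exponential in the number of features. The quadratic excess risk of an estimated Gaussian discriminant is classical [3], and a logarithmic price for learning a decision boundary appears in [4]. Our lower bound on that price uses Rissanen's coding argument [5]. Yavas [6] obtains a sum of exploration and estimation costs in an achievability bound for feedback coding.

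*2) Multi-armed bandit:* Exact exploration costs go back to Lai and Robbins [7], with extensions to multiple plays [8] and structured models [9]. Tracking an estimated exploration program is an established method [10], [11]. Our index is a variant of MOSS [12]. Related indices are both minimax and asymptotically optimal for ordinary bandits [13], [14].

Linear semi-bandits have regret $\tilde O(\sqrt{MNT})$ [15]. The closest antecedent of our worst-case bound is due to Merlis and Mannor [16], who remove the polynomial dependence on $M$ for suitably smooth rewards. Their bounds retain logarithmic factors, and they have no test to learn.

We also use soft thresholding [17], the method of mixtures [18], and the idea of chaining experts for one-sided Lipschitz losses [19].

Section II states the model. Section III analyzes the selection rule, and Section IV adds the access decision. Section V weakens the assumptions on the PU. Section VI proves lower bounds, and Section VII concludes.

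## II. SYSTEM MODEL AND PROBLEM FORMULATION

### A. Network model

We normalize the known noise variance to one. The measurements of the $N$ SUs in slot $t$ form the vector $y^t\sim\mathcal N(H_t\mu,I)$, where $\mu\in\mathbb R^N$ is unknown. The noise is independent across slots and of the states. The states $H_t$ are i.i.d. Bernoulli with known mean $\theta\in(0,1)$, and $H_t=1$ means busy.

Fix $1\le M\le N$. Using its past observations and an independent random seed, the controller chooses a set $S_t$ of $M$ SUs and a Borel set $D_t\subseteq\mathbb R^{S_t}$. It observes $y^t_{S_t}$ and declares the channel busy ($A_t=1$) exactly when $y^t_{S_t}\in D_t$. Then $H_t$ is revealed. For $M=1$ this is the model of [1]. The letter $S$ always denotes a set of $M$ SUs.

### B. Reward

The reward in slot $t$ is $\mathbb 1(A_t=H_t)$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $P_m=\mathcal N(m,I)$ and
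$$a=\log\frac{1-\theta}{\theta},\qquad z(r)=\frac r2-\frac ar,\qquad \kappa=\theta\phi(0).$$
If the selected SUs have mean vector $m$, the test $D$ earns
$$V(m,D)=(1-\theta)P_0(D^c)+\theta P_m(D).$$
This is maximized by the likelihood ratio test $D_m=\{y:m\cdot y-\|m\|^2/2\ge a\}$. The maximum is $p(\|m\|)$, where
$$p(r)=(1-\theta)\Phi(r-z(r))+\theta\Phi(z(r)),\qquad p(0)=\max\{\theta,1-\theta\}.$$
Writing $z=z(r)$, direct calculation gives
$$(1-\theta)\phi(r-z)=\theta\phi(z),\qquad z'(r)=1-z/r,\qquad p'(r)=\theta\phi(z)\in(0,\kappa].\tag{1}$$

### C. Objective

Let $S^*$ maximize $\|\mu_S\|$, and let $\rho=\|\mu_{S^*}\|$. Define
$$d_S=p(\rho)-p(\|\mu_S\|),\qquad e(m,D)=p(\|m\|)-V(m,D).$$
Both are nonnegative. The regret against a genie that knows $\mu$ is
$$R_T=Tp(\rho)-\sum_{t\le T}\mathbb P(A_t=H_t)=\mathbb E\sum_{t\le T}\big[d_{S_t}+e(\mu_{S_t},D_t)\big].\tag{2}$$
We call the bracket the *gap* of slot $t$.

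We call $\mu$ *regular* if the $M$-th largest $|\mu_i|$ strictly exceeds the next one, which is taken to be zero when $M=N$. In that case we put $\Delta_i=\min_{j\in S^*}|\mu_j|-|\mu_i|>0$ for $i\notin S^*$.

*Remark 1 (Benchmark):* The threshold printed in [1] is $\mu_i/2+a$, whereas the likelihood ratio threshold for $\mu_i>0$ is $\mu_i/2+a/\mu_i$. Our genie is the true optimum, so our upper bounds also hold against the benchmark of [1].

## III. SEQUENTIAL SENSOR SELECTION WITH SOFT-THRESHOLDED WEIGHTS

### A. Definition of Regret

This section treats an auxiliary problem in rounds $k=1,2,\dots$. In each round we choose $S$ and a weight vector $\nu\in\mathbb R^S$, and then receive one sample from each SU in $S$.

The successive samples $x$ of SU $i$ are i.i.d. and 1-sub-Gaussian with mean $\mu_i$, meaning that $\mathbb Ee^{h(x-\mu_i)}\le e^{h^2/2}$ for all real $h$. Different SUs may be dependent. The mean of the first $n$ samples is written $\mu_i+\xi_{i,n}$, so that
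$$\mathbb P(|\xi_{i,n}|>x)\le2e^{-nx^2/2}.\tag{3}$$
The regret of a round is
$$\ell=\min\{\sqrt L,\ L/\rho\},\qquad L=\rho^2-\|\mu_S\|^2+\|\nu-\mu_S\|^2,$$
with $\ell=\sqrt L$ if $\rho=0$.

### B. UCB-ST Algorithm

Put $\lambda_k=Mk/N$ and $\beta(\lambda,n)=\sqrt{2\log^+(\lambda/n)/n}$. Suppose that before round $k$, SU $i$ has $n_i$ samples with mean $\hat\mu_i$. Its index and its weight are
$$U_i=|\hat\mu_i|+\beta(\lambda_k,n_i)+n_i^{-1/2},\qquad \nu_i=\operatorname{sign}(\hat\mu_i)\big(|\hat\mu_i|-\beta(\lambda_k,n_i)\big)^+.\tag{4}$$
For regular $\mu$, define the exploration program
$$\Gamma(\mu)=\min\Big\{\sum_{S\ne S^*}x_Sd_S:\ x\ge0,\ \sum_{S\ni i}x_S\ge\frac2{\Delta_i^2}\text{ for all }i\notin S^*\Big\}.\tag{5}$$

**Algorithm 1: UCB-ST (UCB with soft thresholding)**

For $j=0,1,\dots$, batch $j$ starts after $k_j=N\lfloor e^{j^2}-1\rfloor$ rounds and consists of steps 1 and 2.

1. *Sweep rounds.* Use $\lceil N/M\rceil$ rounds, with $\nu=0$, to sample every SU.
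2. *Planned rounds.* Let $m$ be the current vector of sample means. If $m$ is regular, solve (5) with $m$ in place of $\mu$. If the solution has $\sum_Sx_S\le j$, play each $S$ for $\lfloor(2j+1)x_S\rfloor$ rounds with $\nu=m_S$.
3. *Index rounds.* In every round outside the batches, select the $M$ largest indices and use the weights in (4).

Ties are broken by a fixed rule. Batch $j$ has at most $N+j(2j+1)\le k_{j+1}-k_j$ rounds, so batches do not overlap.

### C. Regret Analysis of UCB-ST Algorithm

Reversing the sign of all samples of one SU only reverses the sign of its weight. We may therefore assume $\mu\ge0$ in this subsection. Define
$$Z_i(\lambda)=\sup_{n\ge1}\big(-\xi_{i,n}-\beta(\lambda,n)-n^{-1/2}\big)^+.$$

*Lemma 1 (Underestimation):* For $\lambda,x>0$,
$$\mathbb P(Z_i(\lambda)>x)\le\frac{15}{\lambda x^2}\exp\Big(-\sqrt{\tfrac12\log^+(\lambda x^2)}\Big).$$
Consequently $\mathbb EZ_i(\lambda)\le8/\sqrt\lambda$, and $\sum_k\mathbb P(Z_i(\lambda_k)>x)<\infty$.

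*Proof:* The process
$$Y_n=\int_x^\infty\exp(-hn\xi_{i,n}-nh^2/2)\,\frac{2x^2}{h^3}\,dh$$
is a nonnegative supermartingale with $Y_0=1$. If $Z_i(\lambda)>x$, then for some $n$,
$$-\sqrt n\,\xi_{i,n}\ge s+1,\qquad\text{where } s=x\sqrt n+\sqrt{2\log^+(\lambda/n)}.$$
For $h\sqrt n\in[s+1,s+2]$, the exponent in $Y_n$ is at least $s^2/2+s$. Since $e^{s^2/2}\ge\lambda/n$ and $(s+2)^3\le30e^{s/2}$, we obtain
$$Y_n\ge\frac{2nx^2e^{s^2/2+s}}{(s+2)^3}\ge\frac{\lambda x^2e^{s/2}}{15}.$$
Moreover, $s^2/2\ge nx^2/2+\log(\lambda/n)\ge\log(\lambda x^2)$. Ville's inequality $\mathbb P(\sup_nY_n\ge c)\le1/c$ now gives the tail bound.

Integrating $\min\{1,15/(\lambda x^2)\}$ bounds the mean. The last claim holds because $\sum_kk^{-1}e^{-c\sqrt{\log k}}<\infty$ for $c>0$. ∎

*Theorem 1 (Regret of UCB-ST):* For every $\mu$, $M$ and $K$, at most $5\sqrt{NK}$ of the first $K$ rounds lie in batches, and
$$\mathbb E\sum_{\text{index rounds }k\le K}\ell_k\le300\sqrt{NK}.$$

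*Proof:* Batch $0$ contributes at most $\min\{N,K\}\le\sqrt{NK}$ rounds. If $J$ is the last batch begun, the others contribute at most
$$4N\sum_{j=1}^Jj^2\le4N\sqrt{\lfloor e^{J^2}-1\rfloor}\le4\sqrt{NK}.$$

For the second claim, we first consider the index rounds in a block $K\le k<2K$. Put $\lambda=\lambda_K$ and $Z_i=Z_i(\lambda)$, and define
$$W_{i,n}=|\xi_{i,n}|+\beta(2\lambda,n)+n^{-1/2},\qquad X_{i,n}=(|\xi_{i,n}|-\beta(\lambda,n))^+.$$
Within a round we omit the subscript $n=n_i$. Then $\mu_i-Z_i\le U_i\le\mu_i+W_i$.

**Error of the weights.** If $0\le\nu_i\le\mu_i$, then $|\nu_i-\mu_i|\le\min\{\mu_i,W_i\}$. Otherwise, (4) gives $|\nu_i-\mu_i|=|\xi_{i,n_i}|-\beta(\lambda_k,n_i)\le X_i$. In both cases,
$$(\nu_i-\mu_i)^2\le\mu_iW_i+X_i^2.\tag{6}$$

**Error of the selection.** We claim that
$$\rho^2-\|\mu_S\|^2\le2\sum_{j\in S^*}\mu_jZ_j+\frac{4\rho}{\sqrt M}\sum_{i\in S}W_i.\tag{7}$$
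Let $\underline U=\min_{i\in S}U_i$, and note that $\sum_{i\in S}\mu_i\le\rho\sqrt M$. If $\underline U>2\rho/\sqrt M$, then $\sum_{i\in S}W_i\ge\rho\sqrt M$, and (7) follows.

Otherwise, pair the elements $j\in S^*\setminus S$ with the elements $i\in S\setminus S^*$. For one pair, put $x=(\mu_j-Z_j)^+$, so that $\mu_j^2-x^2\le2\mu_jZ_j$. If $x>\mu_i$, then $x\le U_j\le\underline U\le\mu_i+W_i$, and hence
$$x^2-\mu_i^2\le2x(x-\mu_i)\le4\rho W_i/\sqrt M.$$
The bound $x^2-\mu_i^2\le4\rho W_i/\sqrt M$ is trivial if $x\le\mu_i$. Summing over the pairs proves (7).

With $\omega_i=\mu_i+4\rho/\sqrt M$, inequalities (6) and (7) give
$$L\le2\sum_{j\in S^*}\mu_jZ_j+\sum_{i\in S}\omega_iW_i+\sum_{i\in S}X_i^2.\tag{8}$$
We now sum over the block. Each pair $(i,n_i)$ with $i\in S$ occurs at most once.

**First term of (8).** By Lemma 1, its expected total is at most $16K\rho\sqrt{M/\lambda}=16\rho\sqrt{NK}$.

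**Second term of (8).** By (3), $\sum_n\mathbb P(|\xi_{i,n}|>x)\le4/x^2$. Integration gives $\sum_n\mathbb E(|\xi_{i,n}|-\lambda^{-1/2})^+\le4\sqrt\lambda$. Comparison with integrals also gives
$$\sum_n\beta(2\lambda,n)\le2\sqrt{2\pi\lambda},\qquad\sum_n(n^{-1/2}-\lambda^{-1/2})^+\le\sqrt\lambda.$$
Therefore $\sum_n\mathbb E(W_{i,n}-2/\sqrt\lambda)^+\le10.1\sqrt\lambda$.

Every $S$ satisfies $\sum_{i\in S}\omega_i\le5\rho\sqrt M$. Averaging over $S$ yields $\sum_{i=1}^N\omega_i\le5\rho N/\sqrt M$. The expected total is thus at most
$$K\cdot5\rho\sqrt M\cdot\frac2{\sqrt\lambda}+\frac{5\rho N}{\sqrt M}\cdot10.1\sqrt\lambda\le61\rho\sqrt{NK}.$$

**Third term of (8).** By (3) and the definition of $\beta$,
$$\sum_n\mathbb P(X_{i,n}^2>s)\le\sum_n\frac{2n}\lambda e^{-ns/2}\le\frac8{\lambda s^2}.$$
Hence $\sum_n\mathbb E(X_{i,n}^2-1/\lambda)^+\le8$. The expected total is at most $MK/\lambda+8N=9N$.

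**Combining the terms.** Over the block,
$$\mathbb E\sum L_k\le9N+77\rho\sqrt{NK}.$$
If $\rho\le\sqrt{N/K}$, we use $\ell\le\sqrt L$ and Cauchy–Schwarz to get $\mathbb E\sum\ell_k\le\sqrt{86NK}$. Otherwise, $\ell\le L/\rho$ gives $\mathbb E\sum\ell_k\le86\sqrt{NK}$. Summing over dyadic blocks completes the proof, since $86/(1-2^{-1/2})<300$. ∎

*Lemma 2 (Regular instances):* Fix a regular $\mu$, consider the first $K$ rounds, and let $K\to\infty$.

(a) There are $o(\log K)$ sweep rounds and, in expectation, $O(\log K)$ planned rounds. Moreover,
$$\mathbb E\sum_{\text{planned}}\big(d_S+\min\{1,\|\nu-\mu_S\|\}\big)\le(\Gamma(\mu)+o(1))\log K.$$

(b) The expected number of index rounds with $S\ne S^*$ is $o(\log K)$.

(c) Let $\sum'$ run over the index rounds with $S=S^*$, and put $\delta=\nu-\mu_{S^*}$. Then $\mathbb E\sum'\|\delta\|^2=O(\log K)$.

(d) Suppose that all samples are independent and Gaussian with unit variance. Let $0\le h(\delta)\le c\|\delta\|^2$ for a constant $c$, with $h(\delta)=\delta^\top Q\delta+o(\|\delta\|^2)$ at zero. Then $\mathbb E\sum'h(\delta)\le(\operatorname{tr}Q+o(1))\log K$.

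*Proof:* (a) The last batch begun has $J\le\sqrt{\log(K+2)}$, which bounds the number of sweep rounds. If $M=N$, the rest of (a) and all of (b) are trivial, so let $M<N$.

Fix $\epsilon>0$. Choose a neighborhood of $\mu$ in which every $m$ has the following properties:

- $m$ is regular, with optimal set $S^*$;
- its values of $d_S$ and $\Delta_i^2$ are within a factor $1+\epsilon$ of those of $\mu$;
- $\|m-\mu\|\le\epsilon\min_{S\ne S^*}d_S$.

Call a batch *good* if its estimate $m$ lies in this neighborhood. After sweep $j$, each SU has more than $j$ samples. By (3) and a union bound over sample sizes, the probability that batch $j$ is not good decays exponentially in $j$. The planned rounds of such batches therefore have finite expected number.

In a good batch, $\Gamma(m)\le(1+\epsilon)^2\Gamma(\mu)$. The computed solution thus has $\sum_Sx_Sd_S\le(1+\epsilon)^3\Gamma(\mu)$, with $d_S$ evaluated at $\mu$. In particular, $\sum_Sx_S$ is bounded, and the batch contributes at most $(2j+1)(1+\epsilon)^4\Gamma(\mu)$ to the sum in (a). Since $\sum_{j\le J}(2j+1)=(J+1)^2$, part (a) follows.

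(b) Let $c_i(k)$ count the planned samples of $i\notin S^*$ before index round $k$. For large $j$, a good batch executes its plan and supplies at least $2(2j+1)/((1+\epsilon)\Delta_i^2)-O(1)$ of them. By Borel–Cantelli, almost surely all but finitely many batches are good. The last batch $J$ before round $k$ satisfies $(J+1)^2\ge\log(k/N)$. As $\epsilon$ was arbitrary,
$$c_i(k)\ge(2/\Delta_i^2-o(1))\log k\quad\text{almost surely}.\tag{9}$$

Now let $0<2\epsilon<\min_i\Delta_i$. If an index round selects $i\notin S^*$, then $U_i\ge U_j$ for some $j\in S^*$. This forces $Z_j(\lambda_k)>\epsilon$, or $|\xi_{i,n_i}|>\epsilon$, or
$$n_i\le g_i(k):=\frac{(1+\sqrt{2\log k})^2}{(\Delta_i-2\epsilon)^2}.$$
The first two cases occur a finite expected number of times, by Lemma 1 and (3).

By considering the last occurrence of the third case, we see that it occurs at most $1+\max_k(g_i(k)-c_i(k))^+$ times. Here the maximum is over index rounds $k\le K$. After division by $\log K$, this quantity is bounded by a deterministic constant. By (9), its upper limit is almost surely at most $2/(\Delta_i-2\epsilon)^2-2/\Delta_i^2$. Apply the reverse Fatou lemma and let $\epsilon\to0$.

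(c) Since $|\delta_i|\le|\xi_{i,n_i}|+\beta(\lambda_k,n_i)$, the terms of $\sum'\|\delta\|^2$ with $k\le K'$ total at most
$$2\sum_{i\in S^*}\sum_{n\le K'}\Big(\xi_{i,n}^2+\frac{2\log K'}n\Big).$$
This variable has $L^2$ norm $O(\log^2K')$. Hence the rounds $k\le\log^5K$ contribute $o(\log K)$ in expectation.

Let $\mathcal E$ be the event that at most $\log^4K$ of the first $K$ rounds have $S\ne S^*$. By (a), (b) and Markov's inequality, $\mathbb P(\mathcal E^c)=O(\log^{-3}K)$. By Cauchy–Schwarz, $\mathcal E^c$ contributes $O(\sqrt{\log K})$.

Put $\gamma=2/\log K$. On $\mathcal E$, for $\log^5K<k\le K$, every $i\in S^*$ has $(1-\gamma)k\le n_i\le k$. Writing $\xi_k=(\xi_{i,k})_{i\in S^*}$, we get
$$\|\delta-\xi_k\|\le\sum_{i\in S^*}\ \max_{(1-\gamma)k\le n\le k}\big(|\xi_{i,n}-\xi_{i,k}|+\beta(k,n)\big).\tag{10}$$
Sample means form a reverse martingale, and $\xi_{i,n}-\xi_{i,k}$ is sub-Gaussian with variance proxy $1/n-1/k$. By Doob's inequality, the right side of (10) has $L^4$ norm $O(\sqrt{\gamma/k})$. Since $\|\xi_k\|$ has $L^4$ norm $O(k^{-1/2})$, round $k$ contributes $O(1/k)$. This proves (c).

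(d) The contributions discarded in (c) remain $o(\log K)$, because $h(\delta)\le c\|\delta\|^2$. For each $\epsilon>0$ there is $c_\epsilon$ with
$$h(\delta)\le\delta^\top Q\delta+\epsilon\|\delta\|^2+c_\epsilon\|\delta\|^4.$$
Now $\xi_k\sim\mathcal N(0,I/k)$. By (10), each remaining round contributes at most $(\operatorname{tr}Q+\epsilon M+O(\sqrt\gamma))/k+O(k^{-2})$. Sum over $k$ and let $\epsilon\to0$. ∎

## IV. SEQUENTIAL SENSOR SELECTION WITH A LIKELIHOOD RATIO TEST

### A. Regret of the Access Decision

The next lemma converts the auxiliary regret into decision errors. Its constant is uniform in the signal strength and in $M$.

*Lemma 3 (Global comparison):* The gap of the action $(S,D_\nu)$ is at most $\min\{2\theta,3\kappa\ell\}$.

*Proof:* Put $v=\|\nu\|$. False alarms contribute at most $1-p(v)\le\theta$ to the error probability, and misses contribute at most $\theta$. This proves the first bound.

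If $\nu=0$, the gap is $p(\rho)-p(0)\le\kappa\rho=\kappa\ell$. Otherwise put $u=\nu\cdot\mu_S/v\in[-\rho,\rho]$. Then
$$L=\rho^2-u^2+(u-v)^2,$$
and $V(\mu_S,D_\nu)=F(u,v)$, where
$$F(u,s)=(1-\theta)\Phi(s-z(s))+\theta\Phi(u-s+z(s)).$$

Suppose first that $u\ge0$. Put $E=p(u)-F(u,v)$ and $r=\max\{u,v\}$. By (1), the gap is at most $\kappa(\rho-u)+E$. We show that
$$E\le\kappa|u-v|,\qquad E\le2\kappa(u-v)^2/r.\tag{11}$$
By continuity we may take $u>0$. The first inequality follows from
$$E=\theta\int_v^u\big[\phi(z(s))-\phi(s-v+z(v))\big]ds.$$

For the second, write $z=z(s)$ and $d=u-s$. By (1), $\partial_sF(u,s)=\theta z[\phi(z)-\phi(z+d)]/s$. The function $x\phi(x)$ is $\phi(0)$-Lipschitz, so
$$|z\phi(z)-z\phi(z+d)|\le|z\phi(z)-(z+d)\phi(z+d)|+|d|\phi(z+d)\le2\phi(0)|d|.$$
Since $F(u,u)=p(u)$, we get $E\le2\kappa\int_v^u(u-s)s^{-1}ds$. For $v\ge u$, this is at most $2\kappa(u-v)^2/v$. For $v<u$, it is at most $\kappa(u-v)^2/v$, and the first inequality then gives
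$$E\le\frac{\kappa(u-v)^2}{\max\{v,u-v\}}\le\frac{2\kappa(u-v)^2}{u}.$$
This proves (11).

The first inequality in (11) bounds the gap by $\kappa\sqrt{2L}$. Next, $\rho(\rho-u)\le\rho^2-u^2$. Since $(u-v)^2\le r^2$, we also have
$$2\rho(u-v)^2/r\le2(u-v)^2+2r(\rho-r)^+\le2(u-v)^2+\rho^2-u^2.$$
So for $\rho>0$, the second inequality in (11) bounds the gap by $2\kappa L/\rho$.

Finally, suppose $u<0$. Then $L\ge\rho^2+v^2$, so $\ell=\sqrt L$. Since $F(u,v)\ge F(0,v)-\kappa\rho$, (11) at $u=0$ bounds the gap by $\kappa(2\rho+v)\le\kappa\sqrt{5L}$. ∎

For $m\ne0$, write $r=\|m\|$, $w=m/r$ and $z=z(r)$, and define
$$Q(m)=\frac{\theta\phi(z)}{2r}\big(z^2ww^\top+I-ww^\top\big).$$

*Lemma 4 (Local comparison):* For every $D$, the function $e(\cdot,D)$ is 1-Lipschitz. If $m\to m_0\ne0$ and $e(m_0,D)\to0$, then $\nabla_m^2e(m,D)\to2Q(m_0)$.

*Proof:* The total variation distance between $P_m$ and $P_{m'}$ is at most $\phi(0)\|m-m'\|$. Together with (1), this gives the Lipschitz constant $2\kappa<1$.

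Let $\Lambda_m=dP_m/dP_0$. Then
$$e(m_0,D)=\int_{D\triangle D_{m_0}}|\theta\Lambda_{m_0}-(1-\theta)|\,dP_0.$$
The integrand is almost surely positive, so $P_0(D\triangle D_{m_0})\to0$. Also, $\nabla_m^2V(m,D)=\theta\int_D\nabla_m^2\Lambda_m\,dP_0$, and $m\mapsto\nabla_m^2\Lambda_m$ is continuous in $L^2(P_0)$. The Hessian of $e$ therefore converges to its value at $(m_0,D_{m_0})$. With $r,w,z$ taken at $m_0$, that value is
$$p''(r)ww^\top+\frac{p'(r)}r(I-ww^\top)+\theta z\phi(z)ww^\top.$$
By (1), it equals $2Q(m_0)$. ∎

### B. UCB-ST-LLR Algorithm

**Algorithm 2: UCB-ST-LLR.** In each slot, take the current pair $(S,\nu)$ of Algorithm 1 and use $(S,D_\nu)$. If the slot turns out to be busy, pass its measurements to Algorithm 1, which ends the round. Otherwise keep the same pair.

### C. Regret Analysis of UCB-ST-LLR Algorithm

*Theorem 2 (Regret of UCB-ST-LLR):* In the model of Section II, for all $1\le M\le N$, $\mu\in\mathbb R^N$ and $T\ge1$,
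$$R_T\le\min\{2\theta T,\ 370\sqrt{\theta NT}\}.$$
If $\mu$ is regular, then also
$$\limsup_{T\to\infty}\frac{R_T}{\log T}\le C^*(\mu):=\frac{\Gamma(\mu)}\theta+\frac{\phi(z(\rho))}{2\rho}\big(z(\rho)^2+M-1\big).$$

*Proof:* Generate the busy-slot samples from a table of independent Gaussian variables, indexed by SU and sample number and independent of the states. The actions in successive rounds depend only on this table. Let $G(K)$ be the expected sum of the gaps of the first $K$ rounds, and let $B_T=\sum_{t\le T}H_t$.

The gap of slot $t$ is independent of $H_t$. Multiplying each gap in (2) by $H_t$ therefore gives
$$\theta R_T=\mathbb E\,G(B_T).\tag{12}$$
By Theorem 1 and Lemma 3,
$$G(K)\le(900\kappa+10\theta)\sqrt{NK}\le370\,\theta\sqrt{NK}.$$
Since $\mathbb E\sqrt{B_T}\le\sqrt{\theta T}$, we obtain $R_T\le370\sqrt{\theta NT}$. Lemma 3 gives $R_T\le2\theta T$ directly.

Now let $\mu$ be regular. Since $e(\nu,D_\nu)=0$, Lemma 4 gives $e(\mu_S,D_\nu)\le\min\{1,\|\nu-\mu_S\|\}$. By Lemma 2(a) and (b), the batch rounds and the index rounds with $S\ne S^*$ contribute at most $(\Gamma(\mu)+o(1))\log K$ to $G(K)$.

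Each remaining round has gap $h(\delta)=e(\mu_{S^*},D_\nu)$, where $\nu=\mu_{S^*}+\delta$. Lemma 3 gives $h(\delta)\le3\kappa\|\delta\|^2/\rho$. For small $\delta$, the nonnegative function $e(\cdot,D_\nu)$ has zero value and zero gradient at $\nu$. Taylor's theorem and Lemma 4 then yield
$$h(\delta)=\delta^\top Q(\mu_{S^*})\delta+o(\|\delta\|^2).$$
By Lemma 2(d),
$$G(K)\le\big(\Gamma(\mu)+\operatorname{tr}Q(\mu_{S^*})+o(1)\big)\log K=(\theta C^*(\mu)+o(1))\log K.$$
Since $G(B_T)\le G(T)$, (12) completes the proof. ∎

*Remark 2 (Single SU selection):* In the setting of [1], with $M=1$, positive means and a unique best SU $i^*$, we have $\rho=\mu_{i^*}$ and
$$C^*(\mu)=\sum_{i\ne i^*}\frac{2\,(p(\rho)-p(\mu_i))}{\theta(\rho-\mu_i)^2}+\frac{z(\rho)^2\phi(z(\rho))}{2\rho}.$$
The last term is the cost of learning the threshold. It is this part of the regret that [1] bounds by $O(T^{2/3+\epsilon})$.

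*Remark 3 (Computation):* Program (5) has $\binom NM-1$ variables and is solved $O(\sqrt{\log T})$ times. It is needed only for the exact coefficient. If the planned rounds are omitted, a round requires only sorting $N$ indices, and Theorem 1 is unchanged. The proof of Lemma 2(b) then gives $O(\log K)$, which suffices for (c), so the regret remains $O(\log T)$ on regular instances.

## V. ACCESS DECISION WITH LESS INFORMATION ON THE PU

### A. Arbitrary PU Activity

Let $H_1,H_2,\dots$ be any binary sequence fixed in advance, with $H_t$ revealed after slot $t$. We also allow a fixed sequence of contexts $c_t\in\{1,\dots,C\}$, with $c_t$ revealed before slot $t$. The genie knows $\mu$ and both sequences, and chooses one set $S$ and one test for each context. The regret is the difference in the expected numbers of correct decisions. For $C=1$, the benchmark is the best fixed set and test.

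*Lemma 5 (Learning a false alarm level):* Let $f_1,f_2,\dots:[0,1]\to[0,1]$ satisfy $f_t(\alpha')-f_t(\alpha)\le\alpha'-\alpha$ whenever $\alpha\le\alpha'$. There is a randomized rule that chooses $\alpha_t$ from $f_1,\dots,f_{t-1}$ such that, for all $T$ and $\alpha$,
$$\sum_{t\le T}\big(\mathbb Ef_t(\alpha_t)-f_t(\alpha)\big)\le24\sqrt T.$$

*Proof:* Use epochs of lengths $n=1,2,4,\dots$. In an epoch of length $n$, take a complete binary tree with leaves $1/n,2/n,\dots,1$ from left to right. Each inner node holds a probability $q$, initially one, of moving to its right child. Draw $\alpha_t$ by descending from the root.

At a node of depth $l$, let $d_t$ be the mean loss of a descent from its right child minus that from its left child. Then $-1\le d_t\le2^{-l}$. Let $q_{t+1}$ be the projection of $q_t-\gamma d_t$ onto $[0,1]$, where $\gamma=1/(2\sqrt{2^{-l}n})$. For $q^*\in\{0,1\}$, the projection property gives
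$$2\gamma d_t(q_{t+1}-q^*)\le(q_t-q^*)^2-(q_{t+1}-q^*)^2.$$
The total decrease of $q$ is at most $\gamma2^{-l}n$. Its total increase is no larger, because it starts at one. Over any initial part of the epoch, therefore,
$$\sum_td_t(q_t-q^*)\le\frac1{2\gamma}+\sum_t|q_t-q_{t+1}|\le2\sqrt{2^{-l}n}.$$

The left side is the regret of the node against one of its children. Add these bounds along the path to the smallest leaf that is at least $\alpha$. That leaf loses at most $1$ more than $\alpha$ during the epoch. So the regret of the epoch is at most $1+2(\sqrt n-1)/(1-2^{-1/2})\le7\sqrt n$. Summing over epochs proves the lemma. ∎

**Algorithm 3.** Run Algorithm 1 on the busy slots as before, using $\theta=1/2$ in (5). Let $w=\nu/\|\nu\|$, or a fixed unit vector if $\nu=0$. Keep one copy of the rule of Lemma 5 for each context. In slot $t$:

1. Draw $\alpha_t$ from copy $c_t$.
2. Declare the channel busy if $\pi_t:=\Phi(-w\cdot y^t_S)\le\alpha_t$.
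3. Give that copy the loss $f_t(\alpha)=(1-H_t)\alpha+H_t\mathbb 1(\pi_t>\alpha)$.

*Theorem 3 (Regret under arbitrary activity):* For every $M$, every $\mu$, and all fixed state and context sequences with $B_T$ busy slots up to time $T$, Algorithm 3 has regret at most
$$245\sqrt{NB_T}+24\sqrt{CT}.$$

*Proof:* In an idle slot, $\pi_t$ is uniform and independent of $\alpha_t$. Hence in every slot the error probability is $\mathbb Ef_t(\alpha_t)$.

Let $\alpha^c$ be the false alarm probability of the genie's test for context $c$. The functions $f_t$ satisfy the hypothesis of Lemma 5 and do not depend on the draws $\alpha_t$. By that lemma and Cauchy–Schwarz over contexts, the expected number of errors is at most
$$\sum_{t\le T}\mathbb Ef_t(\alpha^{c_t})+24\sqrt{CT}.$$

Write $\alpha=\alpha^{c_t}$. In an idle slot, $f_t(\alpha)$ is the genie's error probability. In a busy slot, $\mathbb Ef_t(\alpha)=1-\mathbb E\Phi(u+\Phi^{-1}(\alpha))$, where $u=w\cdot\mu_S$. By the Neyman–Pearson lemma, the genie errs there with probability at least $1-\Phi(\rho+\Phi^{-1}(\alpha))$. The difference is at most $\mathbb E\min\{1,\phi(0)(\rho-u)\}$.

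We claim that $\rho-u\le2\ell$. If $\nu\ne0$ and $u\ge0$, then
$$L\ge\rho^2-u^2\ge\rho(\rho-u)\ge(\rho-u)^2.$$
Otherwise $L\ge\rho^2$, so $\ell\ge\rho$, while $\rho-u\le2\rho$. This proves the claim. By Theorem 1, the differences total at most $(600\phi(0)+5)\sqrt{NB_T}\le245\sqrt{NB_T}$. ∎

*Remark 4 (Unknown Markov activity):* Suppose that the states form a Markov chain of order $d$, independent of the noise, with unknown transition probabilities. Let $c_t$ be the last $d$ states, padded with zeros at the start. After slot $d$, an optimal controller that knows $\mu$ and the chain uses $S^*$ and a test determined by $c_t$. Conditioning on the states and applying Theorem 3 bounds the regret against this controller by $245\sqrt{NT}+24\sqrt{2^dT}+d$. No mixing assumption is needed.

### B. No State Feedback

We return to i.i.d. states with known $\theta$, but now $H_t$ is never revealed. Assume that $\max_i|\mu_i|\le b$ for a known $b$, and put $\tau=\sqrt{1+b^2/4}$.

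**Algorithm 4.** Treat every slot as a round of Algorithm 1, with samples $y_i^t/\tau$. Use the test $D_{\tau\nu/\theta}$.

*Theorem 4 (Regret without feedback):* Under these assumptions, for every $M$, Algorithm 4 satisfies $R_T\le370\,\tau\sqrt{NT}$. If $\mu$ is regular, then $R_T=O(\log T)$.

*Proof:* Selections depend only on earlier slots, and the sweeps sample every SU infinitely often. Hence the successive samples of each SU are i.i.d. They have mean $\theta\mu_i/\tau$ and are 1-sub-Gaussian, by Hoeffding's lemma applied to $H_t\mu_i$. So Theorem 1 and Lemma 2(a)–(c) apply to the mean vector $\theta\mu/\tau$.

The quantity $\ell$ is homogeneous of degree one in $(\mu,\nu)$. By Lemma 3, the gap of a slot is therefore at most $3\phi(0)\tau$ times the value of $\ell$ in this scaled problem. Theorem 1 gives
$$R_T\le(900\phi(0)\tau+10\theta)\sqrt{NT}\le370\,\tau\sqrt{NT}.$$

For regular $\mu$, an index round with $S=S^*$ has gap $O(\|\delta\|^2)$. By Lemma 2(c), these gaps total $O(\log T)$ in expectation. By Lemma 2(a) and (b), the expected number of other rounds is $O(\log T)$. ∎

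## VI. PERFORMANCE LIMITS

We return to the model of Section II. Let $T_i$ count the slots up to $T$ in which SU $i$ is selected. If $\mu$ and $\mu'$ differ only in coordinate $i$, the chain rule shows that the laws of the observed histories have divergence
$$\mathrm{KL}(\mathbb P_\mu\|\mathbb P_{\mu'})=\tfrac12\theta(\mu_i-\mu_i')^2\,\mathbb E_\mu T_i.\tag{13}$$

*Theorem 5 (Worst-case lower bound):* Let $M\le N/2$. For every $T$ and every policy, there is $\mu\in[0,1+\sqrt{2|a|}]^N$ such that
$$R_T\ge\frac{1-\theta}{400}\min\{\theta T,\sqrt{\theta NT}\}.$$

*Proof:* Put
$$r_0=\sqrt{2|a|},\qquad\epsilon=\min\Big\{1,\frac14\sqrt{\frac N{\theta T}}\Big\},\qquad M'=\lceil M/2\rceil.$$
For a set $A$ of SUs, define an instance by $\mu_i=(r_0+\epsilon\mathbb 1(i\in A))/\sqrt M$. If $|A|=M'$ and $|S\cap A|=fM'$, then
$$\rho-\|\mu_S\|\ge\frac{(1-f)(M'/M)\,\epsilon(2r_0+\epsilon)}{2(r_0+\epsilon)}\ge\frac{(1-f)\epsilon}4.$$
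For $r_0<r\le r_0+1$, (1) gives
$$p'(r)=\min\{\theta,1-\theta\}\,\phi(r/2-|a|/r)\ge\theta(1-\theta)\phi(1).$$
Therefore
$$R_T\ge\frac{\theta(1-\theta)\phi(1)\epsilon}4\Big(T-\frac1{M'}\sum_{i\in A}\mathbb E_AT_i\Big).\tag{14}$$

Average uniformly over pairs $(A,i)$ with $|A|=M'$ and $i\in A$. Given $A'=A\setminus\{i\}$, the index $i$ is uniform outside $A'$. So the average of $\mathbb E_{A'}T_i$ is at most
$$\frac{MT}{N-M'+1}\le\frac{4MT}{3N}\le\frac{2T}3.$$
By (13), the average of $\mathrm{KL}(\mathbb P_{A'}\|\mathbb P_A)$ is at most $2\theta\epsilon^2T/(3N)\le1/24$. By the inequalities of Pinsker and Jensen, the average of $\mathbb E_AT_i$ is at most $2T/3+T/\sqrt{48}\le5T/6$. Substituting in (14) and using $\phi(1)>0.24$ proves the theorem. ∎

Algorithms 3 and 4 can also be run in the model of Section II. So for $M\le N/2$ and $T\ge N$, the order $\sqrt{NT}$ cannot be improved in Theorem 3 with $C=1$, as is seen by drawing the states i.i.d. with $\theta=1/2$. The same holds in Theorem 4 for fixed $\theta$ and fixed $b\ge1+\sqrt{2|a|}$.

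For the logarithmic lower bound we need the following form of Rissanen's theorem [5].

*Lemma 6 (Cumulative estimation error):* Let $w\in\mathbb R^N$ be a unit vector. Let $s_t$ be any measurable function of the seed and the full data $(H_l,y^l)_{l<t}$. For Lebesgue-almost every $\mu$,
$$\liminf_{T\to\infty}\frac\theta{\log T}\sum_{t\le T}\mathbb E_\mu(s_t-w\cdot\mu)^2\ge1.$$

*Proof:* By Fubini's theorem, it suffices to consider $\mu=\mu^\perp+sw$, with $\mu^\perp\perp w$ fixed and $s$ in a bounded interval. Let $\mathbb P_s$ be the law of the seed and the full data up to $T$. Let $\tilde{\mathbb P}$ be the law obtained by using $s_t$ in place of $s$ in slot $t$. Then
$$\mathrm{KL}(\mathbb P_s\|\tilde{\mathbb P})=\frac\theta2\sum_{t\le T}\mathbb E_s(s_t-s)^2.$$
Fix $\epsilon\in(0,1)$. Let $\mathcal A_T$ be the set of $s$ for which this divergence is at most $\frac{1-\epsilon}2\log T$, and put $r=T^{-1/2+\epsilon/4}$.

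Take $J$ points of $\mathcal A_T$ at mutual distances at least $2r$. To each such point $s$, attach the event
$$\Big\{\Big|\frac1{\theta T}\sum_{t\le T}w\cdot y^t-s\Big|<r\Big\}.$$
By Chebyshev's inequality, this event has $\mathbb P_s$-probability $1-o(1)$, uniformly in $s$. The events are disjoint, so one of them has $\tilde{\mathbb P}$-probability at most $1/J$. The data processing inequality gives
$$(1-o(1))\log J-\log2\le\tfrac{1-\epsilon}2\log T.$$
Taking a maximal family of points shows that $\mathcal A_T$ has measure at most $4rJ\le T^{-\epsilon/4+o(1)}$.

By Borel–Cantelli, almost every $s$ lies in only finitely many sets $\mathcal A_{2^l}$. The sum is nondecreasing in $T$, so its normalized lower limit is at least $1-\epsilon$. Let $\epsilon\to0$ along a sequence. ∎

Let $\Theta$ be $\mathbb R^N$ or $(0,\infty)^N$. A policy that does not depend on $T$ is *consistent* on $\Theta$ if $R_T=o(T^c)$ for every $c>0$ and every regular $\mu\in\Theta$.

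*Theorem 6 (Optimality of the coefficient):* Every policy that is consistent on $\Theta$ satisfies
$$\liminf_{T\to\infty}\frac{R_T}{\log T}\ge C^*(\mu)\quad\text{for almost every }\mu\in\Theta.$$
In particular, Algorithm 2 has $R_T/\log T\to C^*(\mu)$ for almost every $\mu$.

*Proof:* We may restrict attention to those $\mu$ whose entries have distinct nonzero magnitudes and for which $z(\rho)\ne0$. They form an open set of full measure. We bound the two terms in (2) separately.

**Selection term.** Let $i\notin S^*$. Obtain $\mu'$ by increasing $|\mu_i|$ by $\Delta_i+\epsilon$, with $\epsilon>0$ small. Then $\mu'$ is regular and its optimal set contains $i$. By consistency,
$$\mathbb P_\mu(T_i>T/2)+\mathbb P_{\mu'}(T_i\le T/2)=o(T^{c-1})\quad\text{for all }c>0.$$
The Bretagnolle–Huber inequality [20, Theorem 14.2] states that $\mathbb P(\mathcal E)+\mathbb P'(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$. Combining it with (13) and letting $\epsilon\to0$ gives
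$$\liminf_{T\to\infty}\frac{\theta\,\mathbb E_\mu T_i}{\log T}\ge\frac2{\Delta_i^2}.$$
So for any $\epsilon>0$ and large $T$, the numbers $x_S=(1+\epsilon)\theta\sum_{t\le T}\mathbb P(S_t=S)/\log T$ are feasible in (5). Hence
$$\mathbb E\sum_{t\le T}d_{S_t}\ge(\Gamma(\mu)/\theta-o(1))\log T.\tag{15}$$

**Access term.** We turn the policy's tests, which may be arbitrary sets, into estimators. Fix $\mu^0$ in the open set above, with optimal set $S^*$. Put $m_0=\mu^0_{S^*}$ and $Q=Q(m_0)$, which is positive definite. Let $\epsilon>0$ be smaller than the least eigenvalue of $Q$. By Lemma 4, for all small $\eta>0$,
$$\nabla_m^2e(m,D)\succeq2(Q-\epsilon I)\quad\text{whenever }\|m-m_0\|\le\eta\text{ and }e(m_0,D)\le2\eta.\tag{16}$$
Let $O$ be the open ball of radius $\eta$ about $\mu^0$. Decrease $\eta$ so that every $\mu\in O$ lies in $\Theta$, is regular with optimal set $S^*$, and has $\operatorname{tr}Q(\mu_{S^*})\le\operatorname{tr}Q+\epsilon$.

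Call slot $t$ *close* if $S_t=S^*$ and $e(m_0,D_t)\le2\eta$. In a close slot, let $\nu_t$ be the unique minimizer of $e(\cdot,D_t)$ over $\|m-m_0\|\le\eta$. By (16), first-order optimality and $e\ge0$, every $\mu\in O$ satisfies
$$e(\mu_{S^*},D_t)\ge(\nu_t-\mu_{S^*})^\top(Q-\epsilon I)(\nu_t-\mu_{S^*}).\tag{17}$$
In any other slot, put $\nu_t=\sum_{l<t}y^l_{S^*}/(\theta(t-1))$, or zero if $t=1$. The error of this average has fourth moment $O(t^{-2})$. The definition of $\nu_t$ does not depend on $\mu\in O$.

By the Lipschitz property in Lemma 4, a slot that is not close has gap at least $\min\{\eta,\min_{S\ne S^*}d_S\}$. Let $q_t$ be the probability that slot $t$ is not close. Consistency gives $\sum_{t\le T}q_t=o(\sqrt T)$. Applying Cauchy–Schwarz in each slot, and then on dyadic blocks, yields
$$\sum_t\mathbb E\big[\|\nu_t-\mu_{S^*}\|^2\,\mathbb 1(t\text{ is not close})\big]=O\Big(\sum_t\frac{\sqrt{q_t}}t\Big)<\infty.$$
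So (17) may be summed in expectation over all slots at a cost of $O(1)$.

Now apply Lemma 6 with $s_t=w\cdot\nu_t$, for each $w$ in an orthonormal eigenbasis of $Q$. For almost every $\mu\in O$,
$$\liminf_{T\to\infty}\frac{\mathbb E\sum_{t\le T}e(\mu_{S_t},D_t)}{\log T}\ge\frac{\operatorname{tr}Q-M\epsilon}\theta\ge\frac{\operatorname{tr}Q(\mu_{S^*})-(M+1)\epsilon}\theta.$$
Countably many such balls cover the open set, with $\epsilon$ below any prescribed level. The lower limit is thus at least $\operatorname{tr}Q(\mu_{S^*})/\theta$ almost everywhere. Adding (15) proves the theorem. ∎

## VII. CONCLUSION

The $O(T^{2/3+\epsilon})$ bound of [1] can be replaced by $O(\sqrt{\theta NT})$, uniformly in the means and in the number of selected sensors. The same policy has logarithmic regret on regular instances, with a coefficient that is optimal almost everywhere. The rate $O(\sqrt{NT})$ also holds for arbitrary fixed PU activity with state feedback, and for i.i.d. activity without feedback when $\theta$ and a bound on the means are known.

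We have not optimized the numerical constants. We also have not determined the minimax rate for $M>N/2$, its dependence on $1-\theta$, or the best dependence on $\theta$ and $b$ without feedback. Removing both assumptions on the PU at once remains open.

## REFERENCES

[1] Lee, J. and Ekici, E., "Sequential sensor selection and access decision for spectrum sharing."

[2] Odeh, A., Huang, T.-H. and El Gamal, H., "AFA-BANDIT: Provably near-optimal online multi-feature classification under budget constraints," arXiv:2610.07615, 2026.

[3] Efron, B., "The efficiency of logistic regression compared to normal discriminant analysis," *Journal of the American Statistical Association*, 1975.

[4] Goldenshluger, A. and Zeevi, A., "Woodroofe's one-armed bandit problem revisited," *Annals of Applied Probability*, 2009.

[5] Rissanen, J., "Stochastic complexity and modeling," *Annals of Statistics*, 1986.

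[6] Yavas, R. C., "Variable-length feedback coding with universal decoding and bandit channel selection," arXiv:2610.36818, 2026.

[7] Lai, T. L. and Robbins, H., "Asymptotically efficient adaptive allocation rules," *Advances in Applied Mathematics*, 1985.

[8] Anantharam, V., Varaiya, P. and Walrand, J., "Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part I," *IEEE Transactions on Automatic Control*, 1987.

[9] Graves, T. L. and Lai, T. L., "Asymptotically efficient adaptive choice of control laws in controlled Markov chains," *SIAM Journal on Control and Optimization*, 1997.

[10] Combes, R., Magureanu, S. and Proutiere, A., "Minimal exploration in structured stochastic bandits," *NeurIPS*, 2017.

[11] Cuvelier, T., Combes, R. and Gourdin, E., "Asymptotically optimal strategies for combinatorial semi-bandits in polynomial time," arXiv:2102.07254, 2021.

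[12] Audibert, J.-Y. and Bubeck, S., "Minimax policies for adversarial and stochastic bandits," *COLT*, 2009.

[13] Ménard, P. and Garivier, A., "A minimax and asymptotically optimal algorithm for stochastic bandits," *ALT*, 2017.

[14] Lattimore, T., "Refining the confidence level for optimistic bandit strategies," *Journal of Machine Learning Research*, 2018.

[15] Kveton, B., Wen, Z., Ashkan, A. and Szepesvári, C., "Tight regret bounds for stochastic combinatorial semi-bandits," *AISTATS*, 2015.

[16] Merlis, N. and Mannor, S., "Batch-size independent regret bounds for the combinatorial multi-armed bandit problem," *COLT*, 2019.

[17] Donoho, D. L. and Johnstone, I. M., "Ideal spatial adaptation by wavelet shrinkage," *Biometrika*, 1994.

[18] Robbins, H., "Statistical methods related to the law of the iterated logarithm," *Annals of Mathematical Statistics*, 1970.

[19] Han, Y., Zhou, Z., Flores, A., Ordentlich, E. and Weissman, T., "Learning to bid optimally and efficiently in adversarial first-price auctions," arXiv preprint, 2020.

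[20] Lattimore, T. and Szepesvári, C., *Bandit Algorithms*. Cambridge University Press, 2020.
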